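\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A short symmetry proof for quasi-independence tests\\
with left-truncated right-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard analyses of left-truncated survival data rest on quasi-independence of the truncation and failure times. Choi, Tsai and Paik introduced a class of tests of this hypothesis, indexed by two skew-symmetric functions, and showed that the null limit is chi-squared with or without right-censoring. Their proof partitions the comparable region and cancels iterated integrals. We give a proof in which no region is partitioned and no integral is evaluated. Under each of their two censoring assumptions, one exchange of two coordinates preserves the measure and reverses the sign of the kernel. The argument needs no densities, and it also covers kernels built from sample ranks.

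\medskip
\noindent{\bf Keywords:} Comparable pairs; Exchangeability; Left-truncation; Quasi-independence; Right-censoring; $U$-statistics.
\end{abstract}

\section{Introduction}\label{sec:intro}

Survival data are left-truncated when a subject is sampled only if failure has not occurred by the time of entry. Follow-up often ends before failure, so such data are usually right-censored as well. Risk-set methods handle both features provided that entry and failure times are quasi-independent, meaning that their joint distribution has product form where it can be observed.

\citet{Tsai1990} tested this hypothesis by restricting Kendall's tau to comparable pairs of subjects. Score tests were given by \citet{Jones1992}, a product-moment test by \citet{Chen1996}, and further versions of Kendall's tau by \citet{Martin2005}. \citet{Choi2017} placed the pairwise statistics in one class. Their main result, Theorem 2, gives the chi-squared null limit of the class under right-censoring, and their Theorem 1 is the uncensored case. The difficulty lies in showing that the kernel has mean zero, which they do by manipulating four- and six-fold integrals. For uncensored data a quicker argument is known: interchanging the responses in a comparable pair reverses the sign of its contribution \citep{Efron1999}. When censoring depends on the entry time, however, interchanging the observed responses need not preserve their distribution. Can a symmetry argument still give the whole theorem?

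We show that it can, if the exchange is applied to the underlying times instead of the observed data. When the kernel uses only the order of the follow-up times, we exchange the two latent failure times and leave each censoring time with its own entry time. When censoring is quasi-independent of entry, we exchange the two entry times. Each case takes a few lines. The only limit theorem needed is the classical one for $U$-statistics, which the original proof also uses.

Section \ref{sec:existing} fixes the notation and describes the earlier arguments. Section \ref{sec:main} states the theorems and discusses ties and ranks, and Section \ref{sec:conclusion} concludes. Complete proofs are in the Appendix.

\section{Existing methods}\label{sec:existing}

Write $L$, $X$ and $C$ for the truncation, failure and censoring times, where $C=\infty$ is allowed. The triples $Z_i=(L_i,X_i,C_i)$ are drawn independently from the distribution conditional on $L<X$, and $\pr$ and $E$ refer to that distribution. One observes $L_i$, $T_i=\min(X_i,C_i)$ and $\delta_i=I(X_i\le C_i)$ for $i=1,\dots,n$. Quasi-independence of $L$ and $X$ is the hypothesis
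\[
H_0:\quad \pr(L\in dl,\ X\in dx)=I(l<x)\,F(dl)\,G(dx)
\]
for some finite measures $F$ and $G$. This is the factorization used in the proofs of \citet{Choi2017}, without the requirement of densities. A factorization of the joint distribution function on $\{l<x\}$ implies it, by taking increments over rectangles in that region. The following assumptions of theirs are in force throughout.

\begin{assumption}\label{A1}
Given $L$, the times $X$ and $C$ are independent.
\end{assumption}
\begin{assumption}\label{A2}
$\pr(L<C)=1$.
\end{assumption}

\subsection{Partition of the comparable region}\label{subsec:partition}

Let $g$ and $h$ be measurable and skew-symmetric, so that $g(s,t)=-g(t,s)$ and $h(s,t)=-h(t,s)$. Subjects $i$ and $j$ are comparable on the event
\begin{align*}
\Lambda_{ij}={}&\{\max(L_i,L_j)<\min(T_i,T_j)\}\\
&\cap\big[(\delta_i=\delta_j=1)\cup(\delta_i=1,\ T_i<T_j)\cup(\delta_j=1,\ T_j<T_i)\big].
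\end{align*}
The statistic of \citet{Choi2017} is
\[
\widehat\kappa(g,h)=\frac{\sum_{i<j}a_{ij}}{\sum_{i<j}I(\Lambda_{ij})},
\qquad a_{ij}=g(L_i,L_j)\,h(T_i,T_j)\,I(\Lambda_{ij}),
\]
with $0/0=0$. Without censoring, $\Lambda_{ij}$ becomes $\Omega_{ij}=\{\max(L_i,L_j)<\min(X_i,X_j)\}$ and the statistic is denoted by $\widehat\rho(g,h)$.\footnote{We refer throughout to the arXiv version. Its Section 3.2 prints the unobservable $\Omega_{ij}$ in the denominator of $\widehat\kappa$. We use $\Lambda_{ij}$, in agreement with its Section 2.1 and with the normalization in its Theorem 2.}

To prove $E(a_{12})=0$, they assume a joint density and divide $\Lambda_{12}$ into four events according to the orders of entry and exit. They write the contribution of an event as an iterated integral, integrate out some variables, and match the result with that of a second event. The calculation is made once for uncensored data and once for each of two censoring assumptions. For $g(s,t)=h(s,t)=\sign(s-t)$ the zero mean had been established by \citet{Martin2005}. Null limits of related statistics have been obtained by the functional delta method \citep{Emura2010} and by martingale methods \citep{Fernandez2020}.

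\subsection{Interchange within comparable pairs}\label{subsec:interchange}

The closest precedent for our proof is \citet[Sections 2--3]{Efron1999}. For truncated but uncensored responses, they show that all observable permutations are equally likely under independence. They then deduce that the numerator of Kendall's tau has mean zero by interchanging a comparable pair. The symmetry of such pairs also underlies the regression estimators of \citet{Bhattacharya1983} and \citet{Honore1994}, and restricted permutations are used for testing by \citet{Tsai1990} and \citet{Chiou2018}.

We borrow a second fact from censored rank statistics: two failure times can be ordered when the smaller one precedes both censoring times \citep[see][]{Oakes1982,Martin2005}. Neither idea is new here. Our contribution is to combine them into a proof for the whole censored class.

\section{A symmetry argument for the general class}\label{sec:main}

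In a comparable pair, both entries precede both failure times and both censoring times. The truncation constraints therefore hold automatically wherever the kernel is nonzero, and they can be omitted from its expectation. It remains to find two coordinates that enter the measure symmetrically and the kernel skew-symmetrically.

\subsection{Left-truncated data without right-censoring}

\begin{theorem}[\citealp{Choi2017}, Theorem 1]\label{thm1}
Suppose that there is no censoring and that $H_0$ holds. If $E(a_{12}^2)<\infty$ and $\phi=E(a_{12}a_{13})>0$, then
\[
\frac{n\,\widehat\rho(g,h)^2}{4\phi/\pr(\Omega_{12})^2}\stackrel{d}{\longrightarrow}\chi^2_1
\qquad (n\to\infty).
\]
\end{theorem}

The two moment conditions, here and below, are implicit in the original statements. The first is the hypothesis of the central limit theorem used there, and the second makes the denominator nonzero. We obtain Theorem \ref{thm1} as a special case of the next result.

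\subsection{Left-truncated right-censored data}

\begin{assumption}\label{A3}
At least one of the following holds:

\noindent{\rm (3A)} $h(s,t)=\sign(s-t)$ and $\pr(X_1=C_2)=0$;

\noindent{\rm (3B)} the pair $(L,C)$ is quasi-independent.
\end{assumption}

The condition $\pr(X_1=C_2)=0$ replaces the joint density assumed in the original proof. It is weaker, since it holds whenever $X$ has no atoms, and Example \ref{ex:ties} shows that it cannot be omitted.

Let $K(l,dc)$ be the conditional distribution of $C$ given $L=l$. In view of Assumption \ref{A2}, (3B) says that $(L,C)$ has distribution $I(l<c)F'(dl)H(dc)$ for finite measures $F'$ and $H$. In that case we may take
\begin{equation}\label{eq:K}
K(l,dc)=I(l<c)\,w(l)\,H(dc),
\end{equation}
where $w(l)=1/H((l,\infty])$, or $w(l)=0$ if the denominator vanishes. The assumptions may also be imposed on the population before truncation, since selection on $L<X$ does not alter the conditional distribution of $C$ given $(L,X)$.

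\begin{theorem}[\citealp{Choi2017}, Theorem 2]\label{thm2}
Suppose that $H_0$ and Assumptions \ref{A1}--\ref{A3} hold.

\noindent{\rm (i)} If $E|a_{12}|<\infty$, then $E(a_{12})=0$.

\noindent{\rm (ii)} If $E(a_{12}^2)<\infty$ and $\varphi=E(a_{12}a_{13})>0$, then
\[
\frac{n\,\widehat\kappa(g,h)^2}{4\varphi/\pr(\Lambda_{12})^2}\stackrel{d}{\longrightarrow}\chi^2_1
\qquad (n\to\infty).
\]
\end{theorem}

The proof exchanges $X_1$ and $X_2$ under (3A), and $L_1$ and $L_2$ under (3B). The first exchange keeps each pair $(L_i,C_i)$ intact, so censoring may depend arbitrarily on entry. It reverses the order of the follow-up times in a comparable pair but may change the value of the later one, which explains the restriction to the sign function. The second exchange leaves the follow-up times intact, so $h$ may be any skew-symmetric function. It separates $L_i$ from $C_i$, which explains the restriction on censoring.

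\subsection{Ties and rank statistics}\label{subsec:examples}

The two observations in this subsection are not needed for the proofs of the theorems.

\begin{example}\label{ex:ties}
Let $L$ and $X$ be independent and uniform on $\{0,1\}$ and $\{2,3\}$, let $C=L+2$, and let $g(s,t)=h(s,t)=\sign(s-t)$. Then $H_0$ and Assumptions \ref{A1} and \ref{A2} hold. The kernel $a_{12}$ equals one if the two values of $(L,X)$ are $(0,2)$ and $(1,3)$ in either order, and equals zero otherwise. Thus $E(a_{12})=1/8$ and $\varphi=1/32$, and the statistic in Theorem \ref{thm2} tends to infinity in probability. Some restriction on ties is therefore necessary in (3A).
\end{example}

\citet{Choi2017} also propose the rank differences
\[
r(L_i,L_j)=n^{-1}\sum_{k=1}^n\{I(L_k\le L_i)-I(L_k\le L_j)\},
\]
with $r(T_i,T_j)$ defined likewise. These depend on the whole sample, so Theorem \ref{thm2} does not apply to them directly. Part (i), however, shows that estimating the ranks has no first-order effect. Put $F_L(s)=\pr(L\le s)$ and $F_T(s)=\pr(T\le s)$.

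\begin{corollary}\label{cor:rank}
Theorem \ref{thm2}(ii) holds for $\widehat\kappa(r,\sign)$ under (3A) and for $\widehat\kappa(r,r)$ under (3B), provided that $\varphi>0$. Here $\varphi$ is computed with $F_L(L_i)-F_L(L_j)$ in place of $r(L_i,L_j)$ and $F_T(T_i)-F_T(T_j)$ in place of $r(T_i,T_j)$.
\end{corollary}

\section{Concluding remarks}\label{sec:conclusion}

The null distribution of the general class follows from one exchange of coordinates under each censoring assumption. The partition into four events, the auxiliary integrals and the separate uncensored calculation are all unnecessary. So are densities: arbitrary distributions are allowed without censoring or under (3B), while (3A) excludes only ties between one subject's failure time and another's censoring time. The exchange under (3A) moves a failure time that may be unobserved, so it is a device of proof and does not by itself provide a permutation test.

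\section*{Appendix}
\subsection*{A. Proofs of the main results}

We use the following theorem of \citet{Hoeffding1948}; see also \citet[Theorem 12.3]{Vaart1998}. Let $Z_1,Z_2,\dots$ be independent and identically distributed, and let $u=u(Z_1,\dots,Z_m)$ be symmetric with $E(u^2)<\infty$. Then the average $U_n$ of $u$ over all $m$-element subsets of the first $n$ observations satisfies
\begin{equation}\label{eq:clt}
\sqrt n\,\{U_n-E(u)\}\stackrel{d}{\longrightarrow}\mathcal N\big(0,\ m^2\var\{E(u\mid Z_1)\}\big).
\end{equation}
In particular, $U_n\to E(u)$ in probability.

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
Take $C=\infty$ in Theorem \ref{thm2}. Assumptions \ref{A1} and \ref{A2} are immediate, and (3B) holds with $H$ the unit mass at $\infty$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
(i) By $H_0$ and Assumption \ref{A1}, each $Z_i$ has distribution $I(l<x)F(dl)G(dx)K(l,dc)$. Let $f=f(Z_1,Z_2)$ be integrable and vanish unless $\max(L_1,L_2)<\min(T_1,T_2)$. The indicators $I(l_i<x_i)$ equal one wherever $f\ne0$, so
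\begin{equation}\label{eq:product}
E(f)=\int f\ \prod_{i=1}^2F(dl_i)\,G(dx_i)\,K(l_i,dc_i).
\end{equation}

Suppose that (3A) holds. By definition, $\Lambda_{12}\cap(T_1<T_2)$ is the event
\[
\max(L_1,L_2)<X_1<X_2,\qquad X_1\le C_1,\qquad X_1<C_2.
\]
Up to a null event, the last inequality may be replaced by $X_1\le C_2$. The same holds with the indices reversed, and $a_{12}=0$ when $T_1=T_2$. Hence $a_{12}$ is almost surely equal to
\[
f=g(L_1,L_2)\,\sign(X_1-X_2)\,I\{\max(L_1,L_2)<\min(X_1,X_2)\le\min(C_1,C_2)\}.
\]
Exchanging $x_1$ and $x_2$ preserves the measure in \eqref{eq:product} and turns $f$ into $-f$. Thus $E(a_{12})=0$.

Suppose that (3B) holds. Take $f=a_{12}$ and insert \eqref{eq:K} in \eqref{eq:product}. The indicators $I(l_i<c_i)$ also equal one wherever $f\ne0$, so the measure may be replaced by $\prod_{i=1}^2w(l_i)F(dl_i)G(dx_i)H(dc_i)$. Exchanging $l_1$ and $l_2$ preserves this measure, leaves $h(T_1,T_2)I(\Lambda_{12})$ unchanged, and reverses the sign of $g$. Again $E(a_{12})=0$.

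(ii) The kernel $a_{12}$ is symmetric in $Z_1$ and $Z_2$, because $g$ and $h$ are both skew-symmetric. It has mean zero by (i). Given $Z_1$, the variables $a_{12}$ and $a_{13}$ are independent and identically distributed, so $\var\{E(a_{12}\mid Z_1)\}=\varphi$. Two applications of \eqref{eq:clt} give
\[
\sqrt n\binom n2^{-1}\sum_{i<j}a_{ij}\stackrel{d}{\longrightarrow}\mathcal N(0,4\varphi),
\qquad
\binom n2^{-1}\sum_{i<j}I(\Lambda_{ij})\stackrel{p}{\longrightarrow}\pr(\Lambda_{12}).
\]
Since $\varphi>0$, we have $\pr(\Lambda_{12})>0$. By Slutsky's theorem, $\sqrt n\,\widehat\kappa(g,h)$ has the limit $\mathcal N\{0,4\varphi/\pr(\Lambda_{12})^2\}$. Standardizing and squaring completes the proof.
\end{proof}

\subsection*{B. Proof for the rank statistics}

\begin{proof}[{\bf Proof of Corollary \ref{cor:rank}}]
For each $v$, the function $e_v(s,t)=I(v\le s)-I(v\le t)$ is skew-symmetric. For $\widehat\kappa(r,r)$ put
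\[
\psi_{ijkm}=e_{L_k}(L_i,L_j)\,e_{T_m}(T_i,T_j)\,I(\Lambda_{ij}),
\]
and for $\widehat\kappa(r,\sign)$ replace the second factor by $\sign(T_i-T_j)$. The numerator of the statistic, divided by $\binom n2$, is the average of $\psi_{ijkm}$ over all $i\ne j$ and all $k,m$. As $|\psi_{ijkm}|\le1$, it differs by $O(n^{-1})$ from the average over distinct indices. The latter is a $U$-statistic of degree four whose kernel $u$ is the symmetrization of $\psi_{1234}$.

Theorem \ref{thm2}(i), applied with $Z_3$ and $Z_4$ held fixed, gives $E(\psi_{1234}\mid Z_3,Z_4)=0$. Also $E(\psi_{1234}\mid Z_1,Z_2)=a_{12}$, where $a_{12}$ is formed from $F_L$ and $F_T$ as in the statement. Therefore $E(u)=0$ and $E(u\mid Z_1)=E(a_{12}\mid Z_1)/2$. The limiting variance in \eqref{eq:clt} is $16\varphi/4=4\varphi$, and the denominator is treated as in Theorem \ref{thm2}(ii).
\end{proof}

\end{document}
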